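# A Strong Convergence Theorem for Nested Galerkin Approximations of a Subdifferentiable Equilibrium Problem in a Hilbert Space, and Its Converse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study monotone equilibrium problems on a closed convex subset $C$ of a Hilbert space, under the usual conditions of Blum and Oettli and the condition that the bifunction is subdifferentiable on the diagonal. For an increasing sequence of closed convex trial sets with dense union in $C$, we prove that the Galerkin approximations of the resolvent converge strongly for all such bifunctions if and only if the union lies in no proper face of $C$. Neither boundedness of the subgradients nor an interior point of $C$ is assumed. If the union lies in a proper face, the discrete solutions of a strongly monotone problem can stay near any prescribed point. This cannot happen for the minimization and minimax problems in the same class. We apply the theorem to the shrinking projection method and to maximal monotone operators with closed domain.

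**RESUMEN**

Estudiamos problemas de equilibrio monótonos en un subconjunto convexo y cerrado $C$ de un espacio de Hilbert, bajo las condiciones de Blum y Oettli y la subdiferenciabilidad de la bifunción en la diagonal. Para una sucesión creciente de conjuntos convexos y cerrados con unión densa en $C$, probamos que las aproximaciones de Galerkin de la resolvente convergen fuertemente para todas estas bifunciones si y sólo si la unión no está contenida en ninguna cara propia de $C$.

**Key words and phrases:** *Hilbert space, equilibrium problem, monotone mapping, Galerkin approximation, face, Lavrentiev phenomenon, shrinking projection method.*

**Math. Subj. Class.:** *47H05, 47J20, 47J25, 65K15.*

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given a bifunction $f:C\times C\to\mathbb R$ and a nonempty closed convex set $K\subset C$, the equilibrium problem on $K$ asks for a point $z\in K$ with

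$$f(z,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$

We write $EP(f,K)$ for its solution set. Under the conditions (A1)–(A4) recalled in Section 2, the problem has a resolvent $T_r^K:H\to K$ for each $r>0$. Shinzato and Takahashi [12] combined this resolvent with the shrinking projection method of Takahashi, Takeuchi and Kubota [14]. In their theorem, $P_C$ is the metric projection, $F(S)$ is the fixed point set of $S$, and $VI(C,A)$ is the set of $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$.

**Theorem 1.1** (Shinzato and Takahashi [12]). *Suppose that $f$ satisfies (A1)–(A4), $S:C\to H$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $\Omega=F(S)\cap VI(C,A)\cap EP(f,C)\neq\emptyset$. Suppose that $\alpha_n\ge0$, $\sup\alpha_n<1$, $\inf r_n>0$ and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$. Starting from $x_0=x\in C$ and $C_0=C$, put*

$$\begin{cases}u_n=T^C_{r_n}x_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAu_n),\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x.\end{cases} \tag{1.2}$$

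*Then $\Omega\subset C_n$ for all $n$, and $x_n\to P_\Omega x$ in norm.*

Strong convergence is an issue only in infinite dimensions, and there each evaluation of $T_r^C$ is itself an infinite-dimensional equilibrium problem. To carry out (1.2), one replaces $C$ by trial sets $K_1\subset K_2\subset\cdots$, usually finite-dimensional, whose union is dense in $C$. This is the Galerkin method. The question is then whether $T_r^{K_m}x\to T_r^Cx$.

The classical positive answer is due to Mosco [9], who treated variational inequalities for monotone hemicontinuous mappings that are bounded on bounded sets. Other results use interior points of the domain, at which monotone operators are locally bounded by Rockafellar's theorem [11]; see Pennanen, Rockafellar and Théra [10] and Borwein and Yao [4]. László and Viorel [6] passed from dense subsets to the whole set under additional semicontinuity assumptions. Positive cones and order intervals in $L^2$, however, have no interior points, and a monotone mapping defined only on such a set need not be locally bounded. On the negative side, Galerkin approximations of a singular variational problem may have a wrong limit. This is the Lavrentiev phenomenon [7, 2].

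In this paper, we find the exact condition on increasing trial sets. We assume (A1)–(A4) and

(A5) for each $x\in C$ there is $v\in H$ such that $f(x,y)\ge\langle v,y-x\rangle$ for all $y\in C$.

Condition (A5) says that the maximal monotone operator associated with $f$ by Aoyama, Kimura and Takahashi [1] has domain $C$. It puts no bound on $v$. We prove that *the resolvents converge for all such $f$ if and only if $\bigcup_mK_m$ is not contained in a proper face of $C$* (Theorem 4.2). For example, dyadic step functions always work on the order interval $\{0\le u\le1\}$ of $L^2(0,1)$. On the positive cone of $\ell^2$, every increasing sequence of finite-dimensional trial sets with dense union fails for some strongly monotone problem.

This failure differs from the usual Lavrentiev phenomenon, since we show that (A5) excludes it for convex minimization and convex-concave minimax problems. We also apply the theorem to the discretization of (1.2) and to maximal monotone operators, and we find the exact condition when (A5) is dropped. We do not treat trial sets that are not nested.

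## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $B:C\to H$ is monotone if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$; no continuity is implied. The conditions on $f$ used in Theorem 1.1 are the following, where $x,y,z$ range over $C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

We call $f$ strongly monotone if $f(x,y)+f(y,x)\le-\varepsilon\|x-y\|^2$ for some $\varepsilon>0$ and all $x,y\in C$.

**Lemma 2.1** (Blum and Oettli [3], Combettes and Hirstoaga [5]). *Let $f$ satisfy (A1)–(A4), let $K\subset C$ be nonempty, closed and convex, and let $r>0$. For each $x\in H$ there is a unique $z=T_r^Kx\in K$ such that*

$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in K.$$

*The mapping $T_r^K$ is firmly nonexpansive, and its fixed point set is $EP(f,K)$.*

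From now on, $K_1\subset K_2\subset\cdots$ are nonempty closed convex subsets of $C$, of any dimension, and

$$D=\bigcup_mK_m,\qquad K=\overline D .$$

We allow $K\ne C$ unless stated otherwise.

A *face* of $C$ is a convex subset that contains the endpoints of every segment in $C$ whose relative interior it meets. A face need not be closed. The smallest face of $C$ containing $D$ is

$$\operatorname{face}(D)=\{p\in C:\ (\tau p+(1-\tau)C)\cap D\ne\emptyset\ \text{ for some }\tau\in(0,1)\}. \tag{2.1}$$

Indeed, the sets $\tau p+(1-\tau)C$ grow as $\tau$ decreases, so the right-hand side is convex. It contains $D$, has the endpoint property, and lies in every face containing $D$.

Baire's theorem, applied to $\overline Z$, gives the next lemma.

**Lemma 2.2.** *Let $G_1,G_2,\dots$ be closed sets covering $C$, and let $\emptyset\neq Z\subset C$. Then there are an index $L$ and an open ball $U$ such that $\emptyset\ne Z\cap U\subset G_L$.*

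The following lemma is a form of the usual argument of Minty [8] and Mosco [9].

**Lemma 2.3.** *Let $f$ satisfy (A1)–(A4). Suppose that for every $w\in K$ there is a sequence $\{d_k\}\subset D$ with*

$$d_k\to w\quad\text{and}\quad\liminf_{k\to\infty}f(d_k,w)\ge0. \tag{2.2}$$

*Then $T_r^{K_m}x\to T_r^Kx$ for all $x\in H$ and $r>0$.*

*Proof.* Put $g(u,y)=rf(u,y)+\langle y-u,u-x\rangle$ and $z_m=T_r^{K_m}x$. The bifunction $g$ satisfies (A1)–(A4) and (2.2), and $g(u,y)+g(y,u)\le-\|u-y\|^2$. Since $z_m\in EP(g,K_m)$,

$$\|d-z_m\|^2\le-g(d,z_m)\quad\text{for all }d\in K_m.$$

As $g(d,\cdot)$ has a continuous affine minorant, $\{z_m\}$ is bounded. Let $z_{m_i}\rightharpoonup z$. Then $z\in K$, and (A4) gives

$$\limsup_{i\to\infty}\|d-z_{m_i}\|^2\le-g(d,z)\quad\text{for all }d\in D. \tag{2.3}$$

Using (2.2) with $w=z$, we conclude that $z_{m_i}\to z$.

Let $y\in K$, $0<s<1$ and $y_s=sy+(1-s)z$, and take $\{d_k\}$ as in (2.2) for $w=y_s$. By (2.3) we have $g(d_k,z)\le0$, so

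$$g(d_k,y_s)\le sg(d_k,y)\le-sg(y,d_k).$$

Hence $g(y,y_s)\le0$. Letting $s\downarrow0$, we get $g(y,z)\le0$ for every $y\in K$. In particular $g(y_s,z)\le 0$, and so $0=g(y_s,y_s)\le sg(y_s,y)$. By (A3), $g(z,y)\ge0$. Thus $z=T_r^Kx$, and the whole sequence converges to this point. $\square$

## 3 Strong convergence theorem

In this section, we derive (2.2) from the condition $K\subset\operatorname{face}(D)$. The main step is the following lemma, which takes the place of local boundedness. It may be viewed as a counterpart, for monotone mappings, of Simons' inequality [13] for suprema of linear functions.

**Lemma 3.1.** *Let $B:C\to H$ be monotone, let $w\in C$ and let $0<t<1$. Let $E\subset H$ be a convex set such that $0\in\overline E$ and $w+E\subset C$. Then there is a sequence $\{e_k\}\subset E$ such that*

$$e_k\to0\quad\text{and}\quad\langle B(w+te_k),e_k\rangle\to0 .$$

*Proof.* Let $Z$ be the set of points $w\in C$ at which the conclusion fails for some admissible $E$ and $t$, and assume that $Z\ne\emptyset$. For $L\in\mathbb N$, put

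$$G_L=\{x\in C:\ \langle By,x-y\rangle\le L\|x-y\|\ \text{ for all }y\in C\}.$$

These sets are closed. They cover $C$, because $x\in G_L$ whenever $\|Bx\|\le L$. Take $L$ and $U$ from Lemma 2.2, and write $G=G_L$.

Choose $w\in Z\cap U$ together with corresponding $E$ and $t$. After a translation, $w=0$, so that $0\in G$ and $sE\subset C$ for $0\le s\le1$. By monotonicity, $\langle B(te),e\rangle\ge\langle B0,e\rangle$. The failure of the conclusion therefore gives $\gamma>0$ such that $\langle B(te),e\rangle\ge\gamma$ for all $e\in E$ of small norm. Intersecting $E$ with a small ball about $0$, we may assume that every $e\in E$ satisfies

$$e\in U,\qquad L\|e\|\le\frac{t\gamma}4,\qquad \langle B(se),e\rangle\ge\gamma\quad(t\le s\le1). \tag{3.1}$$

The last inequality for $s>t$ follows from the case $s=t$ by monotonicity. Taking $y=te$ in the definition of $G$, we see that

$$sE\cap G=\emptyset\quad(t<s\le1). \tag{3.2}$$

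Fix $\rho>0$ such that $t'=t+2\rho<1$.

*Step 1: an inequality at points outside $G$.* Let $0<\sigma<t'$ and $x\in\sigma E\setminus G$. Since $x\in U$, we have $x\notin Z$. Also $x+(1-\sigma)E\subset E\subset C$. So the conclusion of the lemma holds at $x$ for the set $(1-\sigma)E$ and the number $(t'-\sigma)/(1-\sigma)$. Thus there are $e_k\in E$ with

$$e_k\to0,\qquad\langle Bd_k,e_k\rangle\to0,\qquad\text{where } d_k=x+(t'-\sigma)e_k. \tag{3.3}$$

In particular, $d_k\to x$ and $\langle Bd_k,d_k-x\rangle\to0$. By monotonicity and by the definition of $G$, respectively,

$$\begin{aligned}\limsup_{k\to\infty}\langle Bd_k,y-x\rangle&\le\langle By,y-x\rangle&&(y\in C),\\ \limsup_{k\to\infty}\langle Bd_k,y-x\rangle&\le L\|y-x\|&&(y\in G).\end{aligned} \tag{3.4}$$

On the other hand, $d_k\in t'E$, so (3.1) gives $\langle Bd_k,d_k\rangle\ge t\gamma$. Hence $\liminf_k\langle Bd_k,x\rangle\ge t\gamma$. Consequently, if

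$$x=\xi(y_1-x)+\eta(y_2-x)\quad\text{with } y_1\in G,\ y_2\in C,\ \xi,\eta\ge0,$$

then

$$t\gamma\le\xi L\|y_1-x\|+\eta\langle By_2,y_2-x\rangle. \tag{3.5}$$

*Step 2: the last point of $G$ on a ray.* Fix $b\in E$, and put

$$\Lambda=\langle Bb,b\rangle\ge\gamma,\qquad s_0=\max\{s\in[0,1]:sb\in G\}.$$

By (3.2), $s_0\le t$. For $s_0<s<t'$, we apply (3.5) with $x=sb$, $y_1=0$, $y_2=b$, $\xi=0$ and $\eta=s/(1-s)$, and get $t\gamma\le s\Lambda$. Therefore $s_0>0$.

Choose first $J\in\mathbb N$ and then $a>0$ such that

$$\Delta:=\frac{t+\rho-s_0}{J}\le\frac{\rho t\gamma}{32\Lambda},\qquad J2^Ja\le\frac{s_0\rho}4. \tag{3.6}$$

The point $(s_0+a)b$ is not in $G$, and $s_0+a<t'$. From now on, $e_k$ and

$$d_k=(s_0+a)b+(t'-s_0-a)e_k$$

denote the sequences (3.3) belonging to this point. Taking $y=b$ in (3.4), we obtain

$$\limsup_{k\to\infty}\langle Bd_k,b\rangle\le\Lambda. \tag{3.7}$$

*Step 3: a finite chain leaving $G$.* For $0\le j\le J$, put

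$$a_j=2^ja,\qquad c_j=s_0+a-a_j,\qquad z_j^k=c_jb+j\Delta e_k.$$

By (3.6), $s_0/2\le c_j\le s_0$. Since $E$ is convex, $z_j^k\in(c_j+j\Delta)E$, and $0<c_j+j\Delta<t'$. We have $z_0^k=s_0b\in G$. Since $c_J+J\Delta>t$, it follows from (3.2) that $z_J^k\notin G$. After passing to a subsequence in $k$, we find one index $j\ge1$ such that

$$z_{j-1}^k\in G\quad\text{and}\quad z_j^k\notin G\quad\text{for all }k.$$

Put $\kappa=t'-s_0-a-j\Delta$, so that $\kappa\ge\rho-a\ge\rho/2$. Then

$$z_{j-1}^k-z_j^k=\frac{a_j}2b-\Delta e_k,\qquad d_k-z_j^k=a_jb+\kappa e_k.$$

A direct computation gives $z_j^k=\xi(z_{j-1}^k-z_j^k)+\eta(d_k-z_j^k)$, where

$$\xi=\frac{c_j\kappa-ja_j\Delta}{a_j(\kappa/2+\Delta)},\qquad\eta=\frac{\Delta(c_j+ja_j/2)}{a_j(\kappa/2+\Delta)} .$$

These numbers do not depend on $k$. They are nonnegative, because $c_j\kappa\ge s_0\rho/4\ge ja_j$ and $\Delta\le1$. From $\xi a_j/2+\eta a_j=c_j$ we get $\xi a_j/2\le1$, and from the formula for $\eta$ we get $\eta a_j\le8\Delta/\rho$.

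Now (3.5), applied with $x=z_j^k$, $y_1=z_{j-1}^k$ and $y_2=d_k$, reads

$$t\gamma\le\xi L\Big\|\frac{a_j}2b-\Delta e_k\Big\|+\eta a_j\langle Bd_k,b\rangle+\eta\kappa\langle Bd_k,e_k\rangle .$$

Letting $k\to\infty$ and using (3.1), (3.3), (3.6) and (3.7), we arrive at

$$t\gamma\le L\|b\|+\frac{8\Delta\Lambda}\rho\le\frac{t\gamma}2 .$$

This is impossible, so $Z$ is empty. $\square$

Lemma 3.1 needs some room in $C$ beyond the set $w+tE$. The face condition provides it.

**Lemma 3.2.** *Let $B:C\to H$ be monotone and let $w\in K\cap\operatorname{face}(D)$. Then there is a sequence $\{d_k\}\subset D$ such that $d_k\to w$ and $\limsup_k\langle Bd_k,d_k-w\rangle\le0$.*

*Proof.* By (2.1), there are $\tau\in(0,1)$ and $c'\in C$ with $c=\tau w+(1-\tau)c'\in D$. For $0<s<1$, put

$$w_s=(1-s)w+sc,\qquad\kappa=1-s+s\tau,\qquad E=\kappa(D-w),\qquad t=\frac{1-s}\kappa .$$

Then $0\in\overline E$, $0<t<1$, and

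$$w_s+E=\kappa D+(1-\kappa)c'\subset C,\qquad w_s+tE=(1-s)D+sc\subset D .$$

Lemma 3.1 gives $d_k\in D$ with $d_k\to w_s$ and $\langle Bd_k,d_k-w_s\rangle\to0$. By monotonicity,

$$\begin{aligned}(1-s)\langle Bd_k,d_k-w\rangle&=\langle Bd_k,d_k-w_s\rangle-s\langle Bd_k,d_k-c\rangle\\&\le\langle Bd_k,d_k-w_s\rangle-s\langle Bc,d_k-c\rangle .\end{aligned}$$

Hence $\limsup_k\langle Bd_k,d_k-w\rangle\le s\langle Bc,c-w\rangle$. Since $w_s\to w$ as $s\downarrow0$, a diagonal choice gives the required sequence. $\square$

**Theorem 3.3.** *Let $\{K_m\}$ be an increasing sequence of nonempty closed convex subsets of $C$ with union $D$, and suppose that $K=\overline D$ is contained in $\operatorname{face}(D)$. Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A5). Then $\{T_r^{K_m}x\}$ converges strongly to $T_r^Kx$ for all $x\in H$ and $r>0$.*

*Proof.* For each $u\in C$, let $Bu$ be a vector given by (A5). By (A2), $B$ is monotone. For $w\in K$, the sequence in Lemma 3.2 satisfies (2.2), because $f(d_k,w)\ge\langle Bd_k,w-d_k\rangle$. So Lemma 2.3 applies. $\square$

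## 4 Nonconvergence theorem

In this section, we show that the face condition is necessary. We start from the positive part of an infinite sum of logarithmic barriers. To obtain (A5), we switch off all but finitely many barriers wherever the sum is positive. The resulting bifunction no longer comes from a convex function, but its loss of monotonicity can be made as small as we please.

**Theorem 4.1.** *Let $\{K_m\}$ be an increasing sequence of nonempty closed convex subsets of $C$ with union $D$, and let $K=\overline D$. Let $p\in K\setminus\operatorname{face}(D)$, $q\in K$ and $\delta>0$. Then there is a strongly monotone bifunction $f:C\times C\to\mathbb R$ satisfying (A1)–(A5) such that*

$$EP(f,C)=EP(f,K)=\{p\},\qquad EP(f,K_m)=\{z_m\},\qquad\limsup_{m\to\infty}\|z_m-q\|\le\delta .$$

*Moreover, for each $d\in D$, the function $f(d,\cdot)$ extends to a continuous convex function on $H$.*

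*Proof.* Fix $\varepsilon>0$ with $\varepsilon(1+\|p-q\|^2/2)\le\delta$. Fix a point of $K_1$, and let $Q_i$ be the intersection of $K_i$ with the closed ball of radius $i$ about this point.

*Step 1: the barriers.* Let $0<\tau<1$. By (2.1), the weakly compact convex set $Q_i$ is disjoint from the closed convex set $\tau p+(1-\tau)C$. So there is $a\in H$ with

$$\sup_{Q_i}\langle a,\cdot\rangle<\tau\langle a,p\rangle+(1-\tau)\inf_C\langle a,\cdot\rangle .$$

The infimum is therefore finite, and $\ell=\langle a,\cdot\rangle-\inf_C\langle a,\cdot\rangle$ satisfies $0\le\sup_{Q_i}\ell<\tau\ell(p)$. The function $v=\min\{1,\tau+\ell/\ell(p)\}$ is concave and Lipschitz on $H$, and

$$\tau\le v\le1\ \text{ on }C,\qquad v(p)=1,\qquad v\le2\tau\ \text{ on }Q_i. \tag{4.1}$$

Put $h_0(x)=\|x-q\|-\|p-q\|$. Suppose that $h_{i-1}$ has been defined and is Lipschitz on $C$ with constant $M_{i-1}$. Choose $\varepsilon_i>0$ such that

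$$\varepsilon_i(1+i^2M_{i-1}^2)\le2^{-i}\varepsilon. \tag{4.2}$$

Let $v_i$ be a function as in (4.1) with $2\tau=e^{-1/\varepsilon_i}$, and define on $C$

$$\theta_i=-\varepsilon_i\log v_i,\qquad h_i=h_{i-1}+\theta_i .$$

Then $\theta_i$ is Lipschitz and nonnegative, $\theta_i(p)=0$, and $\theta_i\ge1$ on $Q_i$. Hence the closed set

$$W=\{x\in C:\ h_j(x)\le0\ \text{ for all }j\ge0\}$$

contains $p$ and does not meet $D$.

*Step 2: the bifunction.* For $x,y\in C$, $i\ge1$ and $j\ge0$, put

$$\gamma_i(x,y)=\varepsilon_i\Big(1-\frac{v_i(y)}{v_i(x)}\Big),\qquad L_j(x,y)=h_0(y)+\sum_{i=1}^j\big(\theta_i(x)+\gamma_i(x,y)\big).$$

These functions are continuous, and they are convex in $y$. Since $1-t\le-\log t$ for $t>0$, we have

$$\gamma_i(x,y)\le\min\{\varepsilon_i,\ \theta_i(y)-\theta_i(x)\},\qquad L_j(x,y)\le h_j(y). \tag{4.3}$$

Define the switching functions $s_0=1$ and

$$s_i(x)=\max\big\{0,\ \min\{1,\ 1-ih_{i-1}(x)\}\big\}\quad(i\ge1).$$

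On $W$ they are all equal to $1$. If $x\notin W$, then all but finitely many of them vanish on a common neighborhood of $x$ in $C$. As $s_i(x)$ is nonincreasing in $i$, the numbers $\mu_j(x)=s_j(x)^2-s_{j+1}(x)^2$ are nonnegative, and their sum is $1$ for $x\notin W$. Note that $\mu_j(x)>0$ implies $h_j(x)>0$. Set

$$g(x,y)=\begin{cases}\max\{0,\ \sup_{j\ge0}L_j(x,y)\},&x\in W,\\[2pt] h_0(y)-h_0(x)+\sum_{i\ge1}s_i(x)^2\gamma_i(x,y),&x\in C\setminus W.\end{cases}$$

For $x\in W$ we have $\sum_i\theta_i(x)\le-h_0(x)$, so $g$ is finite. For $x\notin W$, summation by parts gives

$$g(x,y)=\sum_{j\ge0}\mu_j(x)\big(L_j(x,y)-h_j(x)\big)\le\sup_{j\ge0}L_j(x,y). \tag{4.4}$$

*Step 3: $g$ satisfies (A1), (A3), (A4) and (A5).* Conditions (A1) and (A4) are clear from the definition. If $x\in W$, then (A5) holds with the vector $0$. If $x\notin W$, then the formula for $g(x,\cdot)$ defines a continuous convex function on $H$, which has a subgradient at $x$.

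If $x\notin W$, then $g(\cdot,y)$ is continuous at $x$, so (A3) holds there. Let $x\in W$, $y,z\in C$ and $x_t=tz+(1-t)x$ with $0<t\le1/2$. By concavity, $v_i(x_t)\ge v_i(x)/2$, and hence

$$\theta_i(x_t)+\gamma_i(x_t,y)\le\theta_i(x)+2\varepsilon_i .$$

Whether or not $x_t\in W$, it follows from (4.4) and the definition of $g$ that, for every $J$,

$$g(x_t,y)\le\max\Big\{0,\ \max_{j\le J}L_j(x_t,y)\Big\}+\sum_{i>J}\big(\theta_i(x)+2\varepsilon_i\big).$$

Letting first $t\downarrow0$ and then $J\to\infty$, we obtain (A3).

*Step 4: for all $x,y\in C$,*

$$g(x,y)+g(y,x)\le\varepsilon\|x-y\|^2. \tag{4.5}$$

With $t=v_i(y)/v_i(x)$, the arithmetic–geometric mean inequality and (4.2) give

$$\begin{aligned}s_i(x)^2\gamma_i(x,y)+s_i(y)^2\gamma_i(y,x)&=\varepsilon_i\big(s_i(x)^2(1-t)+s_i(y)^2(1-1/t)\big)\\&\le\varepsilon_i\big(s_i(x)-s_i(y)\big)^2\\&\le2^{-i}\varepsilon\|x-y\|^2 .\end{aligned} \tag{4.6}$$

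If $x,y\notin W$, we get (4.5) by summing over $i$. If $x,y\in W$, then $g(x,y)=g(y,x)=0$ by (4.3).

Let $x\in W$ and $y\notin W$. By (4.3) and (4.4), $g(y,x)\le\sup_jh_j(x)\le0$. Moreover, for each $j$,

$$\begin{aligned}L_j(x,y)+g(y,x)&=h_j(x)+\sum_{i=1}^j\big(\gamma_i(x,y)+s_i(y)^2\gamma_i(y,x)\big)+\sum_{i>j}s_i(y)^2\gamma_i(y,x)\\&\le h_j(x)+\varepsilon\|x-y\|^2+\sum_{i>j}\theta_i(x)\\&\le\varepsilon\|x-y\|^2 .\end{aligned}$$

Here we used (4.6) with $s_i(x)=1$, the bound $\gamma_i(y,x)\le\theta_i(x)$, and $\lim_ih_i(x)\le0$. These two estimates prove (4.5) in the remaining case.

*Step 5: the solutions.* Put

$$f_0(x,y)=g(x,y)+\varepsilon\langle y-x,x-p\rangle,\qquad f(x,y)=f_0(x,y)+\varepsilon\langle y-x,x-p\rangle .$$

By Steps 3 and 4, both bifunctions satisfy (A1)–(A5), and $f$ is strongly monotone. The last assertion of the theorem holds because $D\cap W=\emptyset$. Since $f(p,y)=g(p,y)\ge0$, the point $p$ is the unique solution on $C$ and on $K$.

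By Lemma 2.1 applied to $f_0$, the set $EP(f,K_m)$ consists of the single point $z_m=T_{1/\varepsilon}^{K_m}p$. As $z_m\notin W$, we have for every $y\in K_m$

$$\begin{aligned}0\le f(z_m,y)&\le\|y-q\|-\|z_m-q\|+\varepsilon+2\varepsilon\langle y-z_m,z_m-p\rangle\\&\le\|y-q\|-\|z_m-q\|+\varepsilon+\frac\varepsilon2\|y-p\|^2 .\end{aligned}$$

Taking $y=P_{K_m}q$, which tends to $q$, we get $\limsup_m\|z_m-q\|\le\delta$. $\square$

Theorems 3.3 and 4.1 together give our main result.

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\{K_m\}$ be an increasing sequence of nonempty closed convex subsets of $C$, and let $K$ be the closure of its union. Then the following are equivalent:*

*(1) every face of $C$ that contains all the sets $K_m$ contains $K$;*

*(2) $T_r^{K_m}x\to T_r^Kx$ for every $f:C\times C\to\mathbb R$ satisfying (A1)–(A5), every $x\in H$ and every $r>0$;*

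*(3) $T_r^{K_m}x\rightharpoonup T_r^Kx$ for all such $f$, $x$ and $r$.*

*When $K=C$, condition (1) says that $\bigcup_mK_m$ lies in no proper face of $C$.*

*Proof.* Theorem 3.3 shows that (1) implies (2), and (2) implies (3). If (1) fails, apply Theorem 4.1 with $p\in K\setminus\operatorname{face}(D)$, $q\in K_1$ and $\delta<\|p-q\|$. For the bifunction $f_0$ in its proof, $T_{1/\varepsilon}^Kp=p$. But every weak cluster point of $\{T_{1/\varepsilon}^{K_m}p\}$ lies within $\delta$ of $q$. So (3) fails. $\square$

**Example 4.3.** Let $C=\{u\in L^2(0,1):0\le u\le1\}$, which has empty interior. Let $K_m$ consist of the elements of $C$ that are constant on the dyadic intervals of length $2^{-m}$. Every $p\in C$ satisfies $\frac12p+\frac12(1-p)\in K_1$, so (1) holds.

Now let $K_m$ consist of the continuous elements of $C$ that are affine on these intervals and vanish at $0$ and $1$. The union is still dense in $C$. By (2.1), the constant function $1$ is not in $\operatorname{face}(D)$, so (1) fails.

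**Example 4.4.** Let $C$ be the positive cone of $\ell^2$, and let $\{K_m\}$ be any increasing sequence of finite-dimensional trial sets with dense union. Take $c^m$ in the relative interior of $K_m$, and put $c=\sum_m2^{-m}c^m/(1+\|c^m\|)$. Every point of $D$, and hence of $\operatorname{face}(D)$, is bounded coordinatewise by a multiple of $c$. Choose $j_1<j_2<\cdots$ with $c_{j_k}\le4^{-k}$. The point with coordinates $2^{-k}$ at $j_k$, and $0$ elsewhere, is not in $\operatorname{face}(D)$. Thus (1) fails for every such sequence.

## 5 Applications

In this section, we apply the preceding results to the shrinking projection method and to maximal monotone operators. We then compare Theorem 4.2 with what happens for a smaller and for a larger class of bifunctions.

We begin with the method (1.2). For $x\in K_1$, let $x_0^m,x_1^m,\dots$ be the points that it generates when $C$ is replaced throughout by $K_m$. They are defined as long as the corresponding sets $C_n^m$ are nonempty. We call this discretization *consistent* if for each $\delta>0$ there is $n$ such that, for all large $m$, the point $x_n^m$ is defined and $\|x_n^m-P_\Omega x\|<\delta$.

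**Theorem 5.1.** *Let $\{K_m\}$ be increasing with $K=C$. The discretization is consistent for all data as in Theorem 1.1 that also satisfy (A5), $x\in K_1$ and $\alpha_n>0$ for every $n$, if and only if $\operatorname{face}(D)=C$.*

*Proof.* Suppose that $\operatorname{face}(D)=C$. Fix $\omega\in\Omega$, and put

$$v_n=P_C(u_n-\lambda_nAu_n),\qquad \ell_n(z)=\|y_n-z\|^2-\|x_n-z\|^2 .$$

We have

$$\|Sv_n-\omega\|\le\|v_n-\omega\|\le\|u_n-\omega\|\le\|x_n-\omega\| .$$

The mappings $P_C(I-\lambda_nA)$ and $T^C_{r_n}$ are averaged, so equality throughout forces $v_n=u_n=x_n$. Thus $Sv_n=x_n$ implies $x_n\in\Omega$. Therefore, if $x_n\notin\Omega$, then

$$\ell_n(\omega)\le-\alpha_n(1-\alpha_n)\|x_n-Sv_n\|^2<0. \tag{5.1}$$

Assume that $x_k\notin\Omega$ and $\lim_mx_k^m=x_k$ for all $k\le n$. The mappings $T_{r_k}^{K_m}$ and $P_{K_m}$ are nonexpansive. By Theorem 3.3 and the density of $D$, they converge pointwise to $T_{r_k}^C$ and $P_C$. So the affine functions $\ell_k^m$ defining $C_{n+1}^m$ converge to $\ell_k$ uniformly on bounded sets.

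By (5.1), for $0<t<1$ the point $P_{K_m}(t\omega+(1-t)x_{n+1})$ belongs to $C_{n+1}^m$ for large $m$. Hence $x_{n+1}^m$ is eventually defined, and

$$\limsup_{m\to\infty}\|x_{n+1}^m-x\|\le\|x_{n+1}-x\| .$$

All weak cluster points of $\{x_{n+1}^m\}_m$ lie in $C_{n+1}$. It follows that $x_{n+1}^m\to x_{n+1}$.

By induction, $x_n^m\to x_n$ up to and including the first index with $x_n\in\Omega$, and for all $n$ if there is no such index. At such an index, $x_n=P_\Omega x$. Consistency now follows from Theorem 1.1.

Conversely, let $p\in C\setminus\operatorname{face}(D)$ and $x=q\in K_1$. Take $S=I$, $A=0$, and the bifunction of Theorem 4.1 with $\delta=\|p-q\|/3$. Then $\Omega=\{p\}$. By Theorem 1.1 on $K_m$, we have $z_m\in C_n^m$, so $\|x_n^m-q\|\le\|z_m-q\|$. Thus, for all large $m$, every iterate $x_n^m$ is at distance at least $\|p-q\|/2$ from $p$. $\square$

Next, we give the operator form of the result. We write $N_{K_m}z$ for the normal cone to $K_m$ at $z$.

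**Theorem 5.2.** *Let $\{K_m\}$ be increasing with $K=C$. Then $\operatorname{face}(D)=C$ if and only if every maximal monotone operator $M:H\to2^H$ with domain $C$ has the following property: whenever $z_m\in K_m$ and $0\in Mz_m+N_{K_m}z_m$ for all $m$, every weak cluster point of $\{z_m\}$ is a zero of $M$.*

*Proof.* Suppose that $\operatorname{face}(D)=C$, and let $z$ be a weak cluster point. Given $y\in C$ and $v\in My$, choose a selection $B$ of $M$ with $By=v$. By monotonicity, $\langle Bd,d-z_m\rangle\ge0$ for $d\in K_m$. Hence $\langle Bd,d-z\rangle\ge0$ for all $d\in D$. Take $\{d_k\}$ from Lemma 3.2 for $w=(y+z)/2$. Then

$$2\langle Bd_k,d_k-w\rangle\ge\langle Bd_k,d_k-y\rangle\ge\langle v,d_k-y\rangle .$$

In the limit, $\langle v,y-z\rangle\ge0$. By maximality, $0\in Mz$.

If $\operatorname{face}(D)\neq C$, take $f$ from Theorem 4.1 with $q\in K_1$ and $\delta<\|p-q\|$. For $x\in C$, let $Mx$ be the set of all vectors as in (A5), and let $Mx=\emptyset$ otherwise. This operator is strongly monotone and has domain $C$. It is maximal by Lemma 2.1 and Minty's theorem [8]; see [1]. Its only zero is $p$. Since $z_m$ minimizes the continuous convex function $f(z_m,\cdot)$ over $K_m$, the sum rule gives $0\in Mz_m+N_{K_m}z_m$. The sequence $\{z_m\}$ is bounded, and none of its weak cluster points equals $p$. $\square$

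For minimization and minimax problems satisfying (A5), no face condition is needed. The next theorem covers $f(x,y)=\varphi(y)-\varphi(x)$ when $\varphi$ is convex and subdifferentiable throughout $C$. It also covers $f((a,b),(a',b'))=\Psi(a',b)-\Psi(a,b')$ on a product set when all the functions $\Psi(\cdot,b)$ and $-\Psi(a,\cdot)$ have this property. It is close in spirit to [13].

**Theorem 5.3.** *Let $\{K_m\}$ be increasing. Suppose that $f(x,y)=-f(y,x)$ on $C\times C$, and that each $f(x,\cdot)$ is convex and has a subgradient at every point of $C$. Then $T_r^{K_m}x\to T_r^Kx$ for all $x\in H$ and $r>0$.*

*Proof.* The assumptions imply (A1)–(A4). Let $w\in K$, and choose $N$ so large that

$$\varphi(y):=f(w,y)+N\|y-w\|\ge\|y-w\|\quad\text{for all }y\in C.$$

To verify (2.2), it suffices to show that $\mu=\inf_D\varphi$ is zero.

Assume that $\mu>0$. Apply Lemma 2.2 to the set $Z=\{y\in K:\varphi(y)<\mu\}$, which contains $w$, and to the closed sets

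$$G_L=\{y\in C:\ \varphi(y)\le\varphi(u)+L\|y-u\|\ \text{ for all }u\in C\}.$$

Choose $u\in Z\cap U$, a number $\mu'\in(\varphi(u),\mu)$, and points $d_k\in D\cap U$ with $d_k\to u$. Since $\varphi$ is continuous on segments, there are $y_k\in[u,d_k]$ with $\varphi(y_k)=\mu'$. Then $y_k\in Z\cap U\subset G_L$, so

$$\mu'\le\varphi(u)+L\|y_k-u\|\to\varphi(u),$$

a contradiction. Lemma 2.3 completes the proof. $\square$

Finally, we drop (A5) and consider exactly the bifunctions of Theorem 1.1.

**Theorem 5.4.** *Let $\{K_m\}$ be increasing with $K=C$. Then the following are equivalent:*

*(1) for every $p\in C$ and $\varepsilon\in(0,1)$ there is $q\in C$ with $\|q-p\|\le1$ and $p+\varepsilon(q-p)\in D$;*

*(2) $T_r^{K_m}x\to T_r^Cx$ for every $f$ satisfying (A1)–(A4), every $x\in H$ and every $r>0$.*

*Proof.* Assume (1), and fix $f$ and $w\in C$. The function

$$\Phi(y)=\sup\{f(u,y):u\in C,\ \|u-w\|\le1\}$$

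is lower semicontinuous on $C$. It is finite, because $f(u,y)\le-f(y,u)$. By Lemma 2.2, there are $c\in C$ and $L\in\mathbb N$ such that $\Phi\le L$ on a neighborhood of $c$ in $C$.

Applying (1) with $p=(1-s)w+sc$ and $\varepsilon=s^2$, we obtain points of the form

$$d_s=(1-t_s)w+t_sc_s\in D,\qquad t_s=s+s^2-s^3,$$

where $c_s\in C$ and $c_s\to c$ as $s\downarrow0$. For small $s$,

$$0=f(d_s,d_s)\le(1-t_s)f(d_s,w)+t_sL .$$

So (2.2) holds, and Lemma 2.3 gives (2).

Suppose that (1) fails for some $p$ and $\varepsilon$. For $y\in C$, let $\varphi(y)$ be the value at $y-p$ of the Minkowski functional of $\{u-p:u\in C,\ \|u-p\|\le1\}$. Then $\varphi$ is finite, convex and lower semicontinuous. Also $\varphi(p)=0$, $\varphi\ge\|\cdot-p\|$, and $\varphi\ge\varepsilon$ on $D$.

Take $q\in D$, and put

$$\psi=\max\{\varphi,\ \kappa\|\cdot-q\|\},\qquad\kappa=(1+\|p-q\|/\varepsilon)^{-1}.$$

Then $\psi=\varphi$ on $D$. The point $p$ minimizes $\varphi$, whereas $\psi$ decreases when $p$ is moved slightly toward $q$. Hence the bifunctions $\varphi(y)-\varphi(x)$ and $\psi(y)-\psi(x)$ have the same points $T_r^{K_m}p$ but different points $T_r^Cp$. So (2) fails. $\square$

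The step functions of Example 4.3 violate condition (1) of Theorem 5.4 when $p$ is the indicator function of $(0,1/3)$ and $\varepsilon<1/2$. Thus (A5) cannot be omitted from Theorem 3.3.
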